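# Exact rates for deep learning under a Bernstein-type inequality with a function-dependent burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kengne and Wade derive rates for deep neural networks from a generalized Bernstein-type inequality with effective sample size $m=\varphi(n)$. The inequality is assumed beyond a burn-in $n_0$, which their proofs treat as independent of the test function. We determine how far this can be relaxed, for regression with bounded outputs and the Huber loss in its quadratic range. Suppose that the inequality holds for a function with bound $A$ and standard deviation $\gamma$ once $m\gtrsim(A/\gamma)^r$, where $r\ge2$ and $r=\infty$ stands for an arbitrary burn-in. If $\alpha_0$ is the i.i.d. rate exponent, the best possible exponent is $\min(\alpha_0,1/2+1/r)$. This holds on Hölder classes and, under the usual dimension condition, on composition Hölder classes. For $s$-Hölder targets in dimension $d$, the two ReLU estimators of Kengne and Wade, with their tuning, keep the exponent $\alpha_0$ if and only if $r\le 2+d/s$. We find their exact exponents for every $r$. For $r=\infty$, the non-penalized estimator loses half of its exponent, and the penalized one has no polynomial rate when $s\le d/2$. The lower bounds assume that $\varphi(n)/n$ is non-increasing, and hold for a fixed stationary ergodic process along a subsequence of sample sizes.

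## 1. Introduction

Deep neural network (DNN) estimators attain minimax rates, up to logarithms, for independent data [14, 15] and for several kinds of dependent data [1, 12, 13]. Kengne and Wade [11] give a common derivation of such rates. Following Hang et al. [8], they assume that a centered function $g$ with $\|g\|_\infty\le A$ and $\mathbb E g(Z_0)^2\le\gamma^2$ satisfies
$$
\mathbb P\Big\{\frac1n\sum_{t=1}^n g(Z_t)\ge\varepsilon\Big\}\le C\exp\Big(-\frac{\varepsilon^2\varphi(n)}{c_\gamma\gamma^2+c_A\varepsilon A}\Big)\quad\text{for all }\varepsilon>0, \tag{1.1}
$$
provided that $n\ge n_0$. They obtain the i.i.d. rates with $n$ replaced by $\varphi(n)$, for a non-penalized estimator (NPDNN) and a sparse-penalized estimator (SPDNN).

In [11, Assumption (A4)], the burn-in $n_0$ is chosen after $g$. This dependence occurs in applications: the value given in [8, Section 3.3.3] for exponentially $\alpha$-mixing processes tends to infinity as $\gamma\to0$. The proofs in [11], however, apply (1.1) to functions that change with $n$, as if one $n_0$ served them all. We ask how fast the burn-in may grow with $A/\gamma$, and what can still be learned when it grows faster.

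Let $r\in[2,\infty]$ be the growth exponent of the burn-in, defined in Section 2.2. For bounded regression with the Huber loss, our contributions are as follows.

1. **The optimal exponent.** An arbitrary burn-in still forces a uniform Hoeffding-type inequality. A multiscale minimum distance estimator then attains the exponent $\alpha_0\wedge(1/2+1/r)$, and no estimator does better. In particular, for Hölder targets with $s<d/2$, the variance term in (1.1) is not needed for the i.i.d. rate.
2. **The exponents of the NPDNN and SPDNN estimators.** The Hölder rate of [11] extends to $r\le2+d/s$ and no further. Beyond this value it fails even for the target $h^*=0$, with i.i.d. uniform inputs and $\varphi(n)=n$.
3. **Uniform inputs.** In this case another estimator attains the i.i.d. Hölder rate under any burn-in. We exhibit composition classes on which no estimator attains the i.i.d. rate.

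*Table 1. Exact exponents $\alpha$ of the rate $\varphi(n)^{-\alpha}$ on the $s$-Hölder class, where $\alpha_0=2s/(2s+d)$.*

| Estimator | Exponent | Case $r=\infty$ | Equals $\alpha_0$ if and only if |
|---|---|---|---|
| Best possible | $\alpha_*=\alpha_0\wedge(\frac12+\frac1r)$ | $\alpha_0\wedge\frac12$ | $s\le\frac d2$ or $r\le\frac{4s+2d}{2s-d}$ |
| NPDNN | $\alpha_{NP}=\alpha_0\wedge(\frac{\alpha_0}2+\frac1r)$ | $\frac{\alpha_0}2$ | $r\le2+\frac ds$ |
| SPDNN | $\alpha_{SP}=\alpha_0\wedge\max(\alpha_0-\frac12+\frac1r,\frac2r)$ | $(\alpha_0-\frac12)_+$ | $r\le2+\frac ds$ |

The lower bounds in [1, 12, 13, 15] concern independent data or particular time series models. Recent lower bounds for regenerative and block-dependent data [3, 4] identify an effective sample size, and [6] studies a trade-off between mixing rates and complexity. The losses found here already occur with $\varphi(n)=n$. We know of no earlier lower bound in terms of the burn-in.

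Several classical ideas enter the proofs. Our estimator is a multiscale relative of that of Yatracos [17]. The formulation of lower bounds for a fixed distribution comes from [2]. Superposing coboundaries on separated time scales is a known source of counterexamples in limit theory [7]. Networks of width $O(k)$ with $k^2$ free coefficients appear in [5], and lower bounds that exploit the structure of composite functions appear in [9].

Section 2 gives the notations and assumptions, Section 3 the excess risk bounds, and Section 4 some examples. The proofs are in Section 5.

## 2. Notations and assumptions

### 2.1. Some notations

The process $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, is stationary and ergodic with marginal law $P$. We write $Pg=\mathbb Eg(Z_0)$ and $P_ng=n^{-1}\sum_{t=1}^ng(Z_t)$. The norm and inner product of $L^2(P_X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$ is the norm of $L^1(P_X)$. Constants denoted by $C$ or hidden in $\lesssim$ do not depend on $n$.

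The $\beta$-Hölder norm is the sum of the sup-norms of the derivatives of order less than $\beta$ and of the Hölder seminorms of the highest of them, as in [11].

The composition class $\mathcal G$ of [15], with normalized domains, consists of the functions $g_q\circ\dots\circ g_0$. Here $d_0=d$, the map $g_i$ sends $[0,1]^{d_i}$ to $[0,1]^{d_{i+1}}$ for $i<q$, and $g_q$ takes values in $[-1,1]$. Each coordinate of $g_i$ depends on at most $t_i$ variables and has $\beta_i$-Hölder norm at most $\mathcal K$. We fix $\mathcal K\ge3$ and set
$$
\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1),\qquad p=\max_i\frac{t_i}{\beta_i^*},\qquad\alpha_0=\frac2{2+p}.
$$
The Hölder class $\mathcal C^s$ is the case $q=0$, $t_0=d$, $\beta_0=s$.

The sup-norm $\eta$-entropy of a $\beta$-Hölder ball in $t$ variables is $O(\eta^{-t/\beta})$ [16, Theorem 2.7.1]. Moreover, two elements of $\mathcal G$ differ by at most $C\sum_i\|g_i-\tilde g_i\|_\infty^{\beta_i^*/\beta_i}$ [15, Lemma 3]. Hence the sup-norm covering numbers satisfy
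$$
\log\mathcal N(\mathcal G,\eta)\lesssim\eta^{-p},\qquad0<\eta\le1. \tag{2.1}
$$

### 2.2. Some assumptions

Throughout, $X_t\in[0,1]^d$ and $|Y_t|\le1$. We fix $F>1$ and use the Huber loss $\ell$ with parameter $\delta\ge F+1$. Clipping a predictor to $[-F,F]$ does not increase its loss, so we consider predictors bounded by $F$. For these, $\ell(h(x),y)=(h(x)-y)^2/2$. The target is $h^*(x)=\mathbb E[Y_0\mid X_0=x]$, and the excess risk is
$$
\mathcal E(h)=\tfrac12\|h-h^*\|^2.
$$
Assumptions (A2) and (A3) of [11] therefore hold, with $\kappa=2$.

The function $\varphi$ is non-decreasing and unbounded, and $1\le\varphi(n)\le n$. For lower bounds we also assume that $\varphi(n)/n$ is non-increasing. In the two assumptions below, $g$ ranges over all bounded measurable centered functions, and $A,\gamma>0$ are any bounds as in (1.1).

- **(A4$_r$)**, for $2\le r<\infty$. There are constants $C,c_\gamma,c_A,c_0$, independent of $g$, such that (1.1) holds whenever $\varphi(n)\ge c_0(A/\gamma)^r$.
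- **(A4$_\infty$)**. For each $g$, (1.1) holds for all $n\ge n_0$, where $n_0,C,c_\gamma,c_A$ may depend on $g$.

These assumptions weaken as $r$ increases. If $n_0$ and the constants do not depend on $g$, then (A4$_2$) holds after enlarging $C$. We abbreviate
$$
m=\varphi(n),\qquad M=m^{1+2/r}.
$$

## 3. Excess risk bounds

### 3.1. The optimal exponent

Both assumptions have a consequence that is uniform in $g$.

**Proposition 3.1.** *Assume (A4$_r$), with $2\le r\le\infty$. There is a constant $C_1$ such that, for all $n\ge1$, $x>0$ and measurable $g$ with $\|g\|_\infty\le A$ and $Pg^2\le\gamma^2$,*
$$
\mathbb P\Big\{|P_ng-Pg|>C_1\Big(\gamma\sqrt{\frac xm}+\frac{Ax}m+A\sqrt{\frac xM}\Big)\Big\}\le C_1e^{-x}. \tag{3.1}
$$
*For $r=\infty$, the constant $C_1$ may depend on the process.*

We now define an estimator, which depends on $\mathcal G$ and $m$ but not on $r$. Let $\eta_l=2^{-l}$, and let $J$ be the smallest integer with $\eta_J\le m^{-1/(2+p)}$. For $0\le l\le J$, take a minimal sup-norm $(\eta_l/8)$-net $\mathcal G_l\subset\mathcal G$. Let $\pi_lf\in\mathcal G_l$ be a nearest point to $f$. For $f,f'\in\mathcal G_l$, set
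$$
w_{f,f'}=\operatorname{sign}(f'-f)\mathbf 1\{|f'-f|>\eta_l/2\},\qquad
u_{f,f'}(x,y)=w_{f,f'}(x)\big(y-f(x)\big)-\frac{\eta_l}4|w_{f,f'}(x)|.
$$
Define
$$
\Gamma_l(f)=\max_{f'\in\mathcal G_l}P_nu_{f,f'},\qquad
\widetilde h_n\in\operatorname*{argmin}_{f\in\mathcal G}\sum_{l=0}^J\eta_l\,\Gamma_l(\pi_lf).
$$
The criterion depends on $f$ only through $(\pi_lf)_{l\le J}$, so this is a finite minimization.

**Theorem 3.2.** *Assume (A4$_r$) and $h^*\in\mathcal G$, and put $\alpha_*=\alpha_0\wedge(1/2+1/r)$. Then*
$$
\mathbb E\,\mathcal E(\widetilde h_n)\lesssim m^{-\alpha_*},
$$
*with an additional factor $\log(em)$ if $p=2$ and $r=\infty$.*

The matching lower bound uses a dimension condition like that of [15, Theorem 3]. It holds automatically for $\mathcal C^s$.

**Theorem 3.3.** *Let $2\le r\le\infty$, and let $\varphi(n)/n$ be non-increasing. Suppose that some index $\iota$ with $t_\iota/\beta_\iota^*=p$ satisfies $t_\iota\le\min(d_0,\dots,d_\iota)$. For every sequence of estimators $\widehat h_n$ and every positive sequence $\epsilon_n\to0$, there is a process satisfying (A4$_r$), with $h^*\in\mathcal G$, such that*
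$$
\limsup_{n\to\infty}\frac{\mathbb E\,\mathcal E(\widehat h_n)}{\epsilon_n\,m^{-\alpha_*}}=\infty .
$$
*Its inputs are i.i.d. and have a density.*

All processes in our lower bounds satisfy (1.1) with $C=2$, $c_\gamma=16$ and $c_A=8/3$. Even for $r=\infty$, their burn-in depends on $g$ only through $A/\gamma$.

### 3.2. The exponents of the NPDNN and SPDNN estimators

Let $h^*\in\mathcal C^s$. We use the tuning of [11, Theorem 3.1 and Corollary 3.4] with $\kappa=2$ and the ReLU activation $\sigma$. Let $\mathcal H_n$ be the class of networks bounded by $F$ whose depth, width and parameter magnitudes are at most
$$
L_n=L_0\log m,\qquad N_n=N_0m^{1-\alpha_0},\qquad B_n=B_0m^{4(s+d)/(2s+d)}.
$$

The NPDNN estimator $\widehat h_{NP}$ minimizes the empirical risk over the elements of $\mathcal H_n$ with at most $S_n=S_0m^{1-\alpha_0}\log m$ nonzero parameters.

The SPDNN estimator $\widehat h_{SP}$ minimizes over $\mathcal H_n$ the empirical risk plus $J_n(h)=\sum_j\pi(|\theta_j(h)|)$, where the $\theta_j(h)$ are the parameters of $h$. The function $\pi$ is non-decreasing, vanishes at $0$, and equals $\lambda_n$ on $(\tau_n,\infty)$. For a fixed $\nu>2$,
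$$
\lambda_n\asymp\frac{(\log m)^\nu}m,\qquad
\tau_n\le\bar\tau_n:=\frac1{16\delta(L_n+1)((N_n+1)B_n)^{L_n+1}m}.
$$
As in [11], minimizers are assumed to exist.

We take $L_0,N_0,S_0,B_0$ large enough for the approximation theorem [10, Theorem 3.2]. For large $n$, it gives $h^\circ\in\mathcal H_n$ with at most $S_n$ nonzero parameters and
$$
\|h^\circ-h^*\|_\infty\le m^{-\alpha_0/2}. \tag{3.2}
$$

**Theorem 3.4.** *Let $(\widehat h,\alpha)$ be $(\widehat h_{NP},\alpha_{NP})$ or $(\widehat h_{SP},\alpha_{SP})$, with the exponents of Table 1.*

1. *Under (A4$_r$) and for $h^*\in\mathcal C^s$, we have $\mathbb E\,\mathcal E(\widehat h)\lesssim m^{-\alpha}(\log m)^{\nu+1}$ for large $n$. For $\widehat h_{NP}$, the power $\nu+1$ can be replaced by $3$.*
2. *Let $2+d/s<r\le\infty$, and let $\varphi(n)/n$ be non-increasing. There is a process satisfying (A4$_r$), with i.i.d. uniform inputs and $h^*=0$, such that along a subsequence of sample sizes, with probability tending to one, every minimizer satisfies*
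$$
\mathcal E(\widehat h)\ge m^{-\alpha}(\log m)^{-\nu-2}.
$$

For $r\le2+d/s$, both exponents equal $\alpha_0$ and are exact by Theorem 3.3.

## 4. Applications and examples

### 4.1. An arbitrary burn-in

Take $\varphi(n)=n$ and $r=\infty$. For $s=d$, the i.i.d. exponent is $2/3$. The best possible exponent is $1/2$, the NPDNN exponent is $1/3$, and the SPDNN exponent is $1/6$. For $s<d/2$, the estimator $\widetilde h_n$ keeps the i.i.d. rate, whereas $\widehat h_{SP}$ has no polynomial rate.

Thus the Hölder bounds of [11] are false if $n_0$ may depend arbitrarily on $g$. Our examples are not claimed to satisfy the mixing rates listed in [11], so they do not rule out other proofs under those rates.

For $r=\infty$, (3.1) is equivalent, up to constants, to a uniform Hoeffding-type inequality. Our upper bounds use only (3.1), and our examples satisfy it. The column $r=\infty$ of Table 1 is therefore also exact when a Hoeffding-type inequality is the only assumption.

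### 4.2. Uniform inputs

The input densities in Theorem 3.3 are not bounded below. With uniform inputs, Hölder classes and composition classes behave differently.

**Proposition 4.1.** *Consider processes satisfying (A4$_\infty$) with $X_0$ uniform on $[0,1]^d$.*

1. *There is an estimator with expected excess risk $O(m^{-2s/(2s+d)})$ whenever $h^*\in\mathcal C^s$.*
2. *Let $d\ge3$, $q=1$, $d_1=1$ and $(t_0,t_1)=(\beta_0,\beta_1)=(d,1)$, so that $\alpha_0=2/3$. If $\varphi(n)/n$ is non-increasing, the conclusion of Theorem 3.3 holds with uniform inputs and with $\alpha_*$ replaced by $3d/(5d-1)<2/3$.*

By part 1, the failure in Theorem 3.4 comes from the estimators and not from a lack of information. In part 2, the optimal exponent lies in $[1/2,\,3d/(5d-1)]$; we do not determine it.

## 5. Proofs of the main results

### 5.1. Proof of Proposition 3.1

Let $r<\infty$. Apply (1.1) to $\pm(g-Pg)$, with the bounds $2A$ and $\gamma'=\gamma\vee2A(c_0/m)^{1/r}$. The burn-in condition holds by the choice of $\gamma'$. Taking $\varepsilon=\gamma'\sqrt{c_\gamma x/m}+2c_AAx/m$ gives (3.1).

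Let $r=\infty$. Consider the operators $T_ng=\sqrt{\varphi(n)}\,(P_ng-Pg)$. They are bounded and linear from the Banach space of bounded measurable functions to the Orlicz space with norm
$$
\|W\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{W^2/c^2}\le2\}.
$$
Fix $g$. Since $|P_ng-Pg|\le2\|g\|_\infty$, only bounded values of $\varepsilon$ matter in (1.1). Hence there are $C_g,c_g>0$ such that $\mathbb P\{|T_ng|\ge v\}\le C_ge^{-c_gv^2}$ for all $v>0$ and all large $n$. Thus $\sup_n\|T_ng\|_{\psi_2}<\infty$ for each $g$.

By the Banach–Steinhaus theorem, $\|T_ng\|_{\psi_2}\le C_1\|g\|_\infty$ for all $n$ and $g$. Markov's inequality gives (3.1), since $M=m$. ∎

### 5.2. Proof of Theorem 3.2

**Step 1: Deviations at one scale.** Fix $l$, and write $\eta,w,u$ for $\eta_l,w_{f,f'},u_{f,f'}$. Then $|u|\le3|w|$, so $Pu^2\le9\|w\|_1$. Put
$$
D_l=\max_{f,f'\in\mathcal G_l}\Big(|P_nu-Pu|-\frac\eta{16}\|w\|_1\Big).
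$$
The pair $f=f'$ shows that $D_l\ge0$. Apply (3.1) with $x=2\log|\mathcal G_l|+y$, and use
$$
3C_1\sqrt{\|w\|_1x/m}\le\frac\eta{16}\|w\|_1+\frac{Cx}{\eta m}.
$$
A union bound, (2.1) and integration in $y$ give
$$
\mathbb ED_l\lesssim\frac{\eta_l^{-p-1}}m+\frac{\eta_l^{-p/2}}{\sqrt M}. \tag{5.1}
$$

**Step 2: Comparison with the target.** We have $Pu=\langle w,h^*-f\rangle-\eta\|w\|_1/4$.

If $f=\pi_lh^*$, then $Pu\le-\eta\|w\|_1/8$ for every $f'$. Hence $\Gamma_l(\pi_lh^*)\le D_l$.

If $f=\pi_l\widetilde h_n$ and $f'=\pi_lh^*$, then
$$
Pu\ge\Big(\frac12-\frac18-\frac14\Big)\eta\|w\|_1=\frac\eta8\|w\|_1,
$$
and $|w|=1$ wherever $|\widetilde h_n-h^*|>\eta$. Hence
$$
\Gamma_l(\pi_l\widetilde h_n)\ge\frac{\eta_l}{16}P_X\{|\widetilde h_n-h^*|>\eta_l\}-D_l.
$$
The definition of $\widetilde h_n$ now gives
$$
\sum_{l=0}^J\eta_l^2P_X\{|\widetilde h_n-h^*|>\eta_l\}\le32\sum_{l=0}^J\eta_lD_l .
$$

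**Step 3: Expected excess risk.** For $|v|\le2$, we have $v^2\le\eta_J^2+4\sum_{l\le J}\eta_l^2\mathbf 1\{|v|>\eta_l\}$. With (5.1), this yields
$$
\mathbb E\,\mathcal E(\widetilde h_n)\lesssim\eta_J^2+\frac{\eta_J^{-p}}m+\frac1{\sqrt M}\sum_{l=0}^J\eta_l^{1-p/2}.
$$
The first two terms are $O(m^{-\alpha_0})$. The last is $O(M^{-1/2})$ if $p<2$, and $O(m^{-\alpha_0})$ if $p>2$. If $p=2$, it is $O(M^{-1/2}\log(em))$, which is $O(m^{-1/2})$ unless $r=\infty$. ∎

### 5.3. A family of processes

All lower bounds come from one construction. It adds to the regression function small perturbations whose signs persist over a long time and later cancel.

Fix sample sizes $n_2<n_3<\cdots$, and put $m_i=\varphi(n_i)$ and $M_i=m_i^{1+2/r}$. Fix a law $P_X$ and a function $h^*$ with $|h^*|\le1/2$. For each level $i\ge2$, take finitely many functions $b_{ij}$ with $|b_{ij}|\le1-|h^*|$. The sets $\{b_{ij}\ne0\}$ must be pairwise disjoint over all $(i,j)$.

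Independently for each $(i,j)$, let $(\zeta_{ij,t})_{t\in\mathbb Z}$ be a stationary sign sequence. At each time it is redrawn uniformly with probability $1/(2n_i)$, and otherwise kept. Put
$$
\xi_{ij,t}=\tfrac12\big(\zeta_{ij,t}-\zeta_{ij,t-2n_i}\big).
$$
Let the $X_t$ be i.i.d. with law $P_X$ and independent of $\xi$. Given these variables, let the $Y_t\in\{-1,1\}$ be independent with means
$$
h^*(X_t)+\sum_{i,j}\xi_{ij,t}\,b_{ij}(X_t).
$$
The process $(Z_t)$ is a factor of an i.i.d. sequence, so it is stationary and ergodic. Its target is $h^*$.

The averages $\bar\xi_{ij}=n^{-1}\sum_{t=1}^n\xi_{ij,t}$ are independent and symmetric. By telescoping,
$$
|\bar\xi_{ij}|\le\omega_{i,n}:=1\wedge(2n_i/n). \tag{5.2}
$$
Moreover, for each sign $v\in\{-1,1\}$,
$$
\mathbb P\{\xi_{ij,t}=v\text{ for }1\le t\le n_i\}\ge1/48. \tag{5.3}
$$
Indeed, it suffices that the following independent events occur:

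- $\zeta_{ij,1-2n_i}=-v$, with probability $1/2$;
- there is no redraw in $[2-2n_i,-n_i]\cup[2,n_i]$, with probability at least $1/4$;
- there is a redraw in $[1-n_i,1]$ and the last one gives $v$, with probability at least $1/6$.

**Lemma 5.1.** *Let $\varphi(n)/n$ be non-increasing. The process satisfies (A4$_r$), with $C=2$, $c_\gamma=16$ and $c_A=8/3$, under either of the conditions*
$$
\text{(i)}\quad\sum_iM_i\sum_j\|b_{ij}\|_1^2<\infty,\qquad\qquad\text{(ii)}\quad m_i\|b_{ij}\|^2\le\tfrac14\ \text{ for all }i,j.
$$
*For $r=\infty$, the burn-in depends on $g$ only through $A/\gamma$.*

**Proof.** Let $g$ be as in (1.1), and put $g_1(x)=(g(x,1)-g(x,-1))/2$. Given $\xi$, the $Z_t$ are independent, and their laws have densities at most $2$ with respect to $P$. The classical Bernstein inequality gives
$$
\mathbb P\big\{P_ng-\mathbb E[P_ng\mid\xi]\ge\varepsilon/2\ \big|\ \xi\big\}\le\exp\Big(-\frac{n\varepsilon^2}{16\gamma^2+8A\varepsilon/3}\Big). \tag{5.4}
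$$
Next, $\mathbb E[P_ng\mid\xi]=\sum_{i,j}\bar\xi_{ij}\langle g_1,b_{ij}\rangle$. By (5.2) and Hoeffding's inequality, this is at least $\varepsilon/2$ with probability at most $e^{-\varepsilon^2/(8V)}$, where
$$
V=\sum_{i,j}\omega_{i,n}^2\langle g_1,b_{ij}\rangle^2 .
$$
So (1.1) holds with the stated constants whenever $mV\le2\gamma^2$.

The monotonicity of $\varphi(n)$ and of $\varphi(n)/n$ gives
$$
\varphi(n)^e\,\omega_{i,n}^2\le4m_i^e\qquad\text{for }1\le e\le2. \tag{5.5}
$$

Assume (i), and use $|\langle g_1,b_{ij}\rangle|\le A\|b_{ij}\|_1$. By (5.5), $MV\le CA^2$. For $r<\infty$, it follows that $mV\le2\gamma^2$ once $m\ge c_0(A/\gamma)^r$, for a suitable $c_0$. For $r=\infty$ and fixed $i$, we have $m\omega_{i,n}^2\le4n_i^2/n\to0$. Dominated convergence then shows that $mV/A^2\to0$ uniformly in $g$.

Assume (ii). Conditioning on $X_0$ gives $\gamma^2\ge\mathbb E[(1-h^{*2})g_1^2]\ge\frac34\|g_1\|^2$. By (5.5), the Cauchy–Schwarz inequality and disjointness, $mV\le\|g_1\|^2\le2\gamma^2$ for every $n$. ∎

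**Lemma 5.2.** *Let $h_\theta=h_0+\sum_{i,j}\theta_{ij}D_{ij}$, with $\theta_{ij}\in\{0,1\}$. Suppose that the sets $\{D_{ij}\ne0\}$ are disjoint, that $|h_\theta|\le1/2$ for all $\theta$, and that $R_i:=\sum_j\|D_{ij}\|^2>0$. Consider the above processes with $h^*=h_\theta$ and $b_{ij}=D_{ij}/2$. For every sequence of estimators, there is a $\theta$ such that*
$$
\limsup_{i\to\infty}\ \mathbb E_\theta\,\mathcal E(\widehat h_{n_i})/R_i>0.
$$

**Proof.** Let $\widehat\theta_{ij}\in\{0,1\}$ be the value $v$ for which $h_0+vD_{ij}$ is closest to $\widehat h_{n_i}$ in $L^2(P_X)$ on $\{D_{ij}\ne0\}$. By the triangle inequality,
$$
\mathbb E_\theta\,\mathcal E(\widehat h_{n_i})\ge\tfrac18R_i\,e_i(\theta),\qquad
e_i(\theta):=R_i^{-1}\sum_j\|D_{ij}\|^2\,\mathbb P_\theta\{\widehat\theta_{ij}\ne\theta_{ij}\}\in[0,1].
$$
Fix all coordinates of $\theta$ except $\theta_{ij}$, and compare two situations:

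- $\theta_{ij}=0$, conditionally on $\xi_{ij,t}=1$ for $1\le t\le n_i$;
- $\theta_{ij}=1$, conditionally on $\xi_{ij,t}=-1$ for $1\le t\le n_i$.

In both, the mean of $Y_t$ on $\{D_{ij}\ne0\}$ is $h_0+D_{ij}/2$, so the sample has the same law. By (5.3), the two error probabilities of $\widehat\theta_{ij}$ add up to at least $1/48$.

Hence $e_i(\theta)$ has mean at least $1/96$ when the $\theta_{ij}$ are i.i.d. uniform. By the reverse Fatou lemma, some $\theta$ satisfies $\limsup_ie_i(\theta)\ge1/96$. ∎

### 5.4. Proof of Theorem 3.3

Write $t,\beta,\beta^*$ for $t_\iota,\beta_\iota,\beta_\iota^*$. Let $u:[0,1]^t\to[0,1]$ have $\beta$-Hölder norm at most $\mathcal K$. Then $u^{\beta^*/\beta}$, as a function of the first $t$ coordinates, belongs to $\mathcal G$. As in [15], the layers before $\iota$ copy these coordinates, and each later layer $l$ applies $v\mapsto v^{\beta_l\wedge1}$.

Let $\psi:\mathbb R^t\to[0,1]$ be smooth, compactly supported in $(-1/2,1/2)^t$, and equal to $1$ on $[-1/4,1/4]^t$. Divide $[2^{-i},2^{1-i}]^t$ into $k_i^t$ cubes of side $\rho_i=2^{-i}/k_i$, with centers $x_{ij}$. Put $h_0=0$ and
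$$
D_{ij}(x)=\big[c\rho_i^\beta\psi((x-x_{ij})/\rho_i)\big]^{\beta^*/\beta}.
$$
The supports are disjoint. So for a small $c\in(0,1]$, independent of the $k_i$, all the $h_\theta$ belong to $\mathcal G$ and are bounded by $1/2$. On its central cube of side $\rho_i/2$, the function $D_{ij}$ equals $a_i=c^{\beta^*/\beta}\rho_i^{\beta^*}$.

Let the first $t$ coordinates of $X_0$ spread a mass $\mu_i\le2^{-i}$ uniformly over the central cubes of level $i$. The remaining mass is uniform on $[1/2,1]^t$, and the other coordinates are independent and uniform. Then $R_i=a_i^2\mu_i$.

*Case $\alpha_0>1/2+1/r$.* Take $k_i=1$ and $\mu_i=2^{-i}M_i^{-1/2}$. Then $M_i\|b_{i1}\|_1^2\le4^{-i}$, so condition (i) holds.

*Case $\alpha_0\le1/2+1/r$.* Take $k_i=\lceil m_i^{1/(2\beta^*+t)}\rceil$ and $\mu_i=2^{-i}$. Then $\|b_{ij}\|^2\le k_i^{-2\beta^*-t}/4$, so condition (ii) holds.

In both cases $R_i\ge\kappa_im_i^{-\alpha_*}$, where $\kappa_i>0$ does not depend on $n_i$. Choose $n_i$ so large that $\epsilon_{n_i}\le\kappa_i/i$. Lemmas 5.1 and 5.2 complete the proof. ∎

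### 5.5. Proof of Theorem 3.4

Put $g_h(x,y)=\ell(h(x),y)-\ell(h^*(x),y)$ and $\Lambda=(\log m)^2$. Let $S(h)$ be the number of parameters of $h$ that exceed $\bar\tau_n$ in absolute value. It is at most $\bar S\lesssim L_nN_n^2$. The conditions on $\pi$ give
$$
\lambda_nS(h)\le J_n(h)\le\lambda_n\|\theta(h)\|_0 .
$$

**Step 1: A uniform deviation bound.** We use the covering argument of [14]. By induction over the layers, changing every parameter by at most $\tau$ changes a network by at most $\tau(L_n+1)((N_n+1)B_n)^{L_n+1}$ in sup-norm.

Round the parameters toward zero on the grid $\bar\tau_n\mathbb Z$, with those of size at most $\bar\tau_n$ set to zero. Count the architectures, the positions of the remaining parameters and their values. This shows that $\{h\in\mathcal H_n:S(h)\le S\}$ has a $(2/m)$-net, contained in it, of log-cardinality $O((S+1)\Lambda)$.

Since $|g_h|\le(F+1)|h-h^*|$, we can apply (3.1) to the net points with $x=C(S+1)\Lambda$. Take a union bound over the net points and over $S\le\bar S$. With probability at least $1-C/m$, all $h\in\mathcal H_n$ then satisfy
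$$
|P_ng_h-Pg_h|\le\tfrac14\|h-h^*\|^2+\Delta(S(h)),\qquad
\Delta(S):=C\Big(\frac{(S+1)\Lambda}m+\sqrt{\frac{(S+1)\Lambda}M}\Big). \tag{5.6}
$$

For the processes of Section 5.3, we may instead condition on $\xi$ and use (5.4). With probability at least $1-C/m$, all $h\in\mathcal H_n$ then satisfy
$$
\big|P_ng_h-\mathbb E[P_ng_h\mid\xi]\big|\le\tfrac14\|h-h^*\|^2+C\frac{(S(h)+1)\Lambda}m. \tag{5.7}
$$

**Step 2: The upper bounds.** The complement of the event (5.6) contributes $O(1/m)$. On that event, compare the criteria at $\widehat h$ and at $h^\circ$, and use (3.2). For the NPDNN estimator,
$$
\mathcal E(\widehat h_{NP})\lesssim m^{-\alpha_0}+\Delta(S_n)\lesssim\big(m^{-\alpha_0}+m^{-\alpha_0/2-1/r}\big)(\log m)^3 .
$$
For the SPDNN estimator,
$$
\mathcal E(\widehat h_{SP})\lesssim m^{-\alpha_0}+\Delta(S_n)+\lambda_nS_n+\max_{0\le S\le\bar S}\big(\Delta(S)-\lambda_nS\big).
$$
Since $\Lambda/m=o(\lambda_n)$, the maximum is bounded by a constant times
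$$
\Delta(0)+\min\Big(\sqrt{\frac{\bar S\Lambda}M},\frac\Lambda{\lambda_nM}\Big)
\lesssim\Delta(0)+\min\big(m^{-(\alpha_0-1/2+1/r)},m^{-2/r}\big)(\log m)^{3/2}.
$$
As $\alpha_{SP}\le\alpha_{NP}$, part 1 follows.

**Step 3: A network with $k^2$ signed peaks.** Let $k\ge1$ and $[z,z+\mu]\subset[0,1]$, and put $v=k(x_1-z)/\mu$. For $1\le l\le k$, let $H_l$ be the symmetric hat function of height $1$ on $[\frac14+\frac{l-1}{2k},\frac14+\frac l{2k}]$. Put $b_{a,l}(x)=H_l(v-a)$ for $0\le a<k$. These functions are nonzero on disjoint sets. For uniform inputs,
$$
\|b_{a,l}\|_1=\frac\mu{4k^2},\qquad\|b_{a,l}\|^2=\frac\mu{6k^2}. \tag{5.8}
$$
We claim that, for any $s_{a,l}\in\{-1,0,1\}$, the function $\sum s_{a,l}b_{a,l}$ is a network of depth $3$ and width at most $9k$. It has $O(k^2)$ nonzero parameters, each of size $O(k/\mu)$.

Define continuous piecewise linear functions of $v$, with knots in $\frac18\mathbb Z\cap[0,k]$, as follows.

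- $U(v)=v-a$ on each $[a+\frac18,a+\frac78]$. It is linear between these intervals and constant beyond them.
- $T_l^\pm(v)=\mathbf 1\{s_{a,l}=\pm1\}$ on $[a+\frac14,a+\frac34]$. It vanishes outside the intervals $(a+\frac18,a+\frac78)$ and is linear in between.

Wherever $T_l^\pm\notin\{0,1\}$, we have $H_l(U)=0$. Therefore
$$
\sum_{a,l}s_{a,l}b_{a,l}=\sum_l\Big[\sigma\big(H_l(U)+T_l^+-1\big)-\sigma\big(H_l(U)+T_l^--1\big)\Big].
$$
The first hidden layer computes $\sigma(v-w)$ at the $8k+1$ knots $w$. The functions $U$ and $T_l^\pm$ are affine combinations of these, with bounded coefficients. The second layer uses three units for each $H_l(U)$ and one for each $T_l^\pm$. The third computes the displayed terms. This proves the claim.

**Step 4: The process.** Let $r>2+d/s=2/\alpha_0$. Set
$$
\chi=1-\alpha_0\ \text{ for the NPDNN},\qquad\chi=\min\Big(2-2\alpha_0,\,1-\frac2r\Big)\ \text{ for the SPDNN}.
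$$
In both cases $0<\chi\le1-2/r$ and $\alpha=1/2+1/r-\chi/2<\alpha_0$.

Use the construction of Section 5.3 with uniform inputs and $h^*=0$. At level $i$, take the functions of Step 3 with
$$
z=2^{-i},\qquad k_i=\big\lfloor m_i^{\chi/2}(\log m_i)^{-\nu-1}\big\rfloor,\qquad\mu_i=2^{-i}k_iM_i^{-1/2}\le2^{-i}.
$$
By (5.8), $M_i\sum_j\|b_{ij}\|_1^2\le4^{-i}$. So (A4$_r$) holds by Lemma 5.1.

For fixed $i$, letting $n_i\to\infty$ gives $k_i\to\infty$, $\mu_i\to0$ and $n_i\mu_i\ge2^{-i}k_i\to\infty$. We can thus choose the $n_i$ successively so large that $k_i\ge i$, $2^i\le(\log m_i)^{1/2}$ and
$$
\sum_{i'<i}\frac{2n_{i'}}{n_i}+\sum_{i'>i}\mu_{i'}=o(\mu_i). \tag{5.9}
$$
From now on $n=n_i$ and $i\to\infty$. Our choices give
$$
\mu_i\gtrsim m^{-\alpha}(\log m)^{-\nu-3/2},\qquad\lambda_nk_i^2=o(\mu_i),\qquad\frac{S_n\Lambda}m=o(\mu_i). \tag{5.10}
$$
Also $9k_i\le N_n$ and $k_i/\mu_i\le2^im=o(B_n)$. In the NPDNN case, $k_i^2=o(S_n)$. Hence the networks of Step 3 are admissible for large $i$.

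**Step 5: The lower bound.** Put $f=\sum_j\bar\xi_{ij}b_{ij}$, so that $\|f\|^2\le\mu_i/6$. Here $g_h(x,y)=h(x)^2/2-yh(x)$. By (5.2) and (5.9), the other levels are negligible, and uniformly in $h\in\mathcal H_n$,
$$
\mathbb E[P_ng_h\mid\xi]=\tfrac12\|h\|^2-\langle h,f\rangle+o(\mu_i). \tag{5.11}
$$
Let $s_j=\bar\xi_{ij}\mathbf 1\{|\bar\xi_{ij}|=1\}$ and $f_s=\sum_js_jb_{ij}$. Then $\langle f_s,f\rangle=\|f_s\|^2$. By (5.3) and independence, at least $k_i^2/48$ of the $s_j$ are nonzero with probability tending to one. In that case $\|f_s\|^2\ge\mu_i/288$.

Work on this event and on (5.7). Let $Q(h)$ be $P_ng_h$ for the NPDNN and $P_ng_h+J_n(h)$ for the SPDNN. By (5.7), (5.10) and (5.11),
$$
Q(f_s)\le-\tfrac14\|f_s\|^2+o(\mu_i).
$$
For every admissible $h$, we also have
$$
Q(h)\ge-\langle h,f\rangle-o(\mu_i).
$$
Indeed, the last term of (5.7) is $o(\mu_i)$ for the NPDNN. For the SPDNN it is at most $J_n(h)+o(\mu_i)$.

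Every minimizer satisfies $Q(\widehat h)\le Q(f_s)$, and so $\langle\widehat h,f\rangle\ge\mu_i/1152-o(\mu_i)$. The Cauchy–Schwarz inequality gives $\|\widehat h\|^2\gtrsim\mu_i$. Part 2 now follows from (5.10). ∎

### 5.6. Proof of Proposition 4.1

**Part 1.** Divide $[0,1]^d$ into $k^d$ equal cubes. On cube $j$, take an orthonormal basis $(e_{jl})_l$ of the polynomials of degree less than $s$, extended by zero. Then $\|e_{jl}\|_\infty\lesssim k^{d/2}$. Estimate $\langle h^*,e_{jl}\rangle$ by $P_n[ye_{jl}]$.

Fix $l$. For any signs $\varsigma_j$, the function $g=y\sum_j\varsigma_je_{jl}$ is bounded by $Ck^{d/2}$. So (3.1) gives $\operatorname{Var}(P_ng)\lesssim k^d/m$. Averaging over the signs removes the covariances, and hence
$$
\sum_j\operatorname{Var}\big(P_n[ye_{jl}]\big)\lesssim k^d/m.
$$
By Taylor's formula, the squared bias is $O(k^{-2s})$. Take $k=\lceil m^{1/(2s+d)}\rceil$ and clip the resulting estimator to $[-1,1]$.

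**Part 2.** Write $x=(x',x_d)$. Let $\psi_1$ and $\psi_{d-1}$ be the cutoff functions of Section 5.4 in dimensions $1$ and $d-1$. Put
$$
z_i=3\cdot2^{-i-1},\qquad k_i=\lceil m_i^{1/(5d-1)}\rceil,\qquad w_i=c_ik_i^{-d}.
$$
Divide $[0,1]^{d-1}$ into $k_i^{d-1}$ equal cubes with centers $x'_{ij}$, and set
$$
p_{ij}(x)=2w_i\,\psi_1\big(2^i(x_d-z_i)\big)\,\psi_{d-1}\big(k_i(x'-x'_{ij})\big).
$$
Choose $0<c_i\le2^{-i-4}$, independently of $k_i$, so that every sum $\sum_j\theta_{ij}p_{ij}$ has $d$-Hölder norm at most $2^{-i}$. Define
$$
g_{0,\theta}(x)=x_d+\sum_{i,j}\theta_{ij}p_{ij}(x),\qquad g_1(v)=\sum_i(w_i-|v-z_i|)_+ .
$$
Then $h_\theta=g_1\circ g_{0,\theta}$ belongs to $\mathcal G$ and is bounded by $1/2$. The $p_{ij}$ have disjoint supports, so $h_\theta=h_0+\sum\theta_{ij}D_{ij}$ with
$$
D_{ij}(x)=g_1(x_d+p_{ij}(x))-g_1(x_d).
$$

We have $|D_{ij}|\le w_i$, and $D_{ij}$ vanishes unless $x'$ lies in cube $j$ and $-3w_i\le x_d-z_i\le w_i$. Moreover, $|D_{ij}|\ge w_i/2$ when $x'$ lies in the central part of that cube and $|x_d-z_i|\le w_i/2$. Therefore
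$$
m_i\sum_j\|D_{ij}\|_1^2\le16\,m_iw_i^4k_i^{-(d-1)}\le16c_i^4,\qquad
R_i\gtrsim w_i^3\gtrsim c_i^3m_i^{-3d/(5d-1)}.
$$
Condition (i) of Lemma 5.1 holds with $r=\infty$. Choose $n_i$ so large that $\epsilon_{n_i}\le c_i^3/i$, and apply Lemma 5.2. ∎
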